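# When Is Private Data Release Easier than Learning? A Characterization by Lossy Encryption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-interactive sanitizers, which publish a differentially private data structure from which the fraction of rows satisfying any concept in a class can be estimated. Dwork, Naor, Reingold, Rothblum and Vadhan (STOC '09) connected the *hardness* of this task to traitor tracing. We show that its *feasibility* beyond what learning algorithms achieve is governed by lossy public-key encryption.

Consider $n$-row sanitizers with constant error, statistical $(O(1),o(1/n))$-differential privacy, and efficient release and evaluation. Classes may be *keyed*, that is, may depend on a public parameter. We show:

1. If such a sanitizer exists for a class whose positive and negative examples cannot be efficiently told apart given $\Theta(n^2)$ of each, under some samplable distribution, then lossy encryption exists. Conversely, lossy encryption yields such a keyed class. With a smaller constant in front of $n^2$, one-way functions already yield one.
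2. Let LOSSY be the worst-case problem of telling decryptable keys from lossy ones. Sanitizers for all keyed classes with polynomial-size universe $X$ can be replaced by efficient private *synthetic data* generators on $\mathrm{poly}(n,\log|X|)$ rows if and only if LOSSY has polynomial-size circuits. In that case efficient sanitization, synthetic data and agnostic learning are equivalent for each such class, up to polynomial changes in sample size, factors of $\log|X|$, and constant-factor changes in error.
3. There is an explicit unkeyed class that has an efficient sanitizer and, under the decisional Diffie–Hellman assumption, no efficient learner.

**Keywords:** differential privacy, synthetic data, agnostic learning, lossy encryption, statistical zero knowledge.

## 1 Introduction

A curator holds a database $x\in X^n$ and publishes a single differentially private object. From it an analyst should be able to estimate, for any concept $c$ in a class $\mathcal C$, the fraction $c(x)$ of rows that satisfy $c$. If running time is ignored, $\mathrm{poly}(\log|\mathcal C|,\log|X|)$ rows suffice [BLR08].

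Dwork et al. [DNRRV09] asked when this can be done efficiently, and related hard instances to traitor tracing. It is now known that no efficient method covers all classes if one-way functions exist [KMUW18]. Assuming also obfuscation, this remains so when $X$ has polynomial size [KMUZ16]. These theorems exhibit hard classes. They do not say what the easy classes have in common.

The natural guess is learnability, since efficient sanitizers for large classes are typically built from learning or optimization algorithms [HRS12, GRU12, DNT13]. Two partial converses are known. Gupta et al. [GHRU11] showed that release and agnostic learning need polynomially related numbers of statistical queries. Beimel, Nissim and Stemmer [BNS13] turned arbitrary sanitizers into learners by searching over the class. Neither gives an *efficient* learner from an arbitrary efficient sanitizer. A data structure may answer every query put to it while giving no hint of which query to ask. We identify the cryptography that is necessary and sufficient for this to happen.

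**Sanitizing without learning:** Suppose a class has an efficient sanitizer on $n$ rows, but about $n^2$ labeled examples from some samplable distribution look randomly labeled. Then the sanitizer itself is the encryption algorithm of a weak lossy public-key scheme, which can be amplified to a standard one (Theorem 3.1). This holds for every class and every output format. Conversely, any lossy encryption scheme gives a keyed class that can be sanitized with $O(1)$ rows but needs $\Omega(|X|)$ examples to learn efficiently (Theorem 3.2).

This explains the $\sqrt{|X|}$ in the noisy histogram of [DNRRV09]. On a pseudorandom class, improving on it by a large enough constant factor would turn the underlying pseudorandom generator into public-key encryption.

**Synthetic data versus data structures:** When $X$ and $\mathcal C$ can both be enumerated, the "syntheticizer" of [DNRRV09] converts any data structure into a synthetic database. When only $\mathcal C$ is small, one-way functions rule out such a conversion [DNRRV09, UV11]. We settle the remaining case, in which only $X$ is small, for keyed classes and non-uniform algorithms. A conversion with a $\mathrm{poly}(n,\log|X|)$ bound on the number of rows exists exactly when the problem LOSSY is easy (Theorem 4.2). See Table 1.

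| Assumption | Scope | Rows for a data structure | Rows for synthetic data |
|---|---|---|---|
| One-way functions | some unkeyed class | $O(\sqrt{\lvert X\rvert})$ | $\Omega(\lvert X\rvert)$ |
| LOSSY $\in$ P/poly | every class | $n$ | $O(n^6\log(n\lvert X\rvert))$ |
| LOSSY $\notin$ P/poly | some keyed class | $O(1)$ | $\Omega(\lvert X\rvert)$, infinitely often |

Table 1: Efficient release over polynomial-size universes, with constant error and constant $\varepsilon$. In the first row the data structure's error is measured per concept.

LOSSY is hard under standard assumptions, so the middle row is best read as a reduction. A class for which data structures have a superpolynomial advantage must generate hard instances of LOSSY. Our results concern statistical privacy and efficiently evaluable data structures. They do not rule out a sanitizer for any particular natural class.

### 1.1 From Sanitizers to Encryption

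Take as the public key a list of $N$ pairs, each consisting of a negative and a positive example of a secret concept $c$. To encrypt 0, sanitize a random sample of the negative examples. To encrypt 1, use the positive ones. Whoever knows $c$ decrypts by asking the data structure for the count of $c$.

If the class is hard to learn, we can swap each pair at random without anyone noticing. Once $N\gg n^2$, privacy then forces the two kinds of ciphertext to be *statistically* close. With all other rows fixed, the outputs produced by different values of one row have a bounded likelihood ratio, apart from mass $\delta$. The $N$ random swaps therefore cancel down to $O(1/\sqrt N+\delta)$ per row.

This cancellation is a form of the known implication from privacy to perfect generalization at quadratic cost [RRST16, BGH+23]. We give a direct proof that tolerates any $\delta=o(1/n)$. Publishing labeled ciphertexts as a public key follows Rothblum [Rot11], with privacy taking the place of homomorphism.

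The closest earlier work is that of Bun et al. [BGH+23]. They used rerandomizable encryption to build a task that is efficiently private but not efficiently replicable, and showed that such a separation needs one-way functions. Our Diffie–Hellman example builds on their use of rerandomization. In the different setting of two-party protocols, privacy is known to imply key agreement [HMST22].

### 1.2 From Sanitizers to Synthetic Data

Now suppose that lossy keys can be recognized. We obtain a *refuter*: a test that accepts randomly swapped lists of pairs and rejects any list whose two columns differ on some concept. Refuters are known to give learners [Vad17, KL18].

To get synthetic data, fill both columns with random rows of the database, so that the refuter is likely to accept. Then fix the entries of the first column one at a time, each time privately choosing an element of $X$ that keeps acceptance likely. This is the method of conditional expectations, with the exponential mechanism [MT07] making the choices. At the end the first column is private, and the refuter vouches for its accuracy on every concept.

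## 2 Preliminaries and Definitions

Let $\kappa$ be a computation parameter, assumed sufficiently large. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(\kappa)$, and indistinguishability is against such circuits. The constructions in Theorems 3.1, 3.2, 4.1 and 4.4 are uniform when their ingredients are. We write $\Delta$ for statistical distance. Sampling with unbiased coins causes errors that can be made exponentially small. We absorb them into $\delta$ and into the slack in our constants.

### 2.1 Sanitizers and Learners

**Definition 2.1 (Concept Class).** A class specifies, for each $\kappa$, a universe $X$, a set $\Pi$ of keys, and for each $\pi\in\Pi$ a set $\mathcal C_\pi$ of concept names. Rows, keys and names have length $\mathrm{poly}(\kappa)$. The value $c(u)\in\{0,1\}$ is efficiently computable from $\pi$, $c$ and $u\in X$. The class is *unkeyed* if $|\Pi|=1$, and has a *small universe* if $|X|\le\mathrm{poly}(\kappa)$.

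The key is public and is given to every algorithm. We do not assume that $\mathcal C_\pi$ can be efficiently listed or recognized.

An algorithm $A$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[A(x)\in S]\le e^\varepsilon\Pr[A(x')\in S]+\delta$ for all sets $S$ and all $x,x'$ differing in one row. We call it *weakly private* if $\varepsilon$ is constant and $\delta=o(1/n)$ as $\kappa\to\infty$.

**Definition 2.2 (Sanitizer).** A sanitizer consists of an efficient algorithm $A$ on $X^n$ and an efficient deterministic evaluator $\mathrm{Eval}(y,c)\in[0,1]$. Privacy and the following properties are required for every key and every database $x$.

- It has *bias* $\alpha$ if $|\mathbb E\,\mathrm{Eval}(A(x),c)-c(x)|\le\alpha$ for every $c$.
- It is $(\alpha,\beta)$-*accurate* if, with probability at least $1-\beta$, $|\mathrm{Eval}(A(x),c)-c(x)|\le\alpha$ for all $c$ simultaneously.

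It is a *synthesizer* if its output $y$ is a database and $\mathrm{Eval}(y,c)=c(y)$.

An evaluator's coins can be placed in the output, so determinism costs nothing. An $(\alpha,\beta)$-accurate sanitizer has bias $\alpha+\beta$. Our reductions assume only bounded bias.

A *learner with excess error* $\alpha$ is an efficient algorithm that receives independent examples from an arbitrary distribution on $X\times\{0,1\}$. With probability at least $3/4$ it outputs a circuit whose error exceeds that of the best concept by at most $\alpha$.

### 2.2 Hardness of Learning and Lossy Encryption

A *pool* is a list $P=((x_i^0,x_i^1))_{i\in[N]}$ of pairs of rows. Its *gap* on $c$ is
$$\mathrm{gap}_c(P)=\frac1N\sum_{i}\big(c(x_i^1)-c(x_i^0)\big).$$
For $w\in\{0,1\}^N$, let $P^w$ be the pool whose $i$-th pair is $(x_i^{w_i},x_i^{1-w_i})$. Throughout, $w$ is uniformly random.

**Definition 2.3 ($(N,g)$-Hard Distribution).** This is an efficiently samplable distribution of triples $(\pi,c,P)$, where $P$ has $N$ pairs, such that:

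1. Except with negligible probability, $\pi\in\Pi$, $c\in\mathcal C_\pi$ and $\mathrm{gap}_c(P)\ge g$.
2. $(\pi,P)$ and $(\pi,P^w)$ are indistinguishable.

This captures the usual cryptographic hardness of learning. Suppose the labels of $3N$ independent examples are pseudorandom given the key and the examples, and $N\ge\kappa$. Pair the first $N$ negative examples with the first $N$ positive ones. The result is $(N,1)$-hard, because with truly random labels it would be invariant under swaps.

**Definition 2.4 (Lossy Encryption [PVW08, BHY09]).** This is an efficient public-key bit encryption scheme with negligible decryption error, together with a second efficient generator of public keys. Keys from the two generators are indistinguishable. For keys from the second, the expectation of $\Delta(\mathrm{Enc}(pk,0),\mathrm{Enc}(pk,1))$ is negligible.

Lossy encryption is in particular semantically secure. Its worst-case counterpart is the following.

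**Definition 2.5 (LOSSY).** An instance consists of two sampling circuits $E_0,E_1$ and a number $S$ in unary.

- YES: some circuit $W$ of size at most $S$ satisfies $\Pr[W(E_b)=b]\ge9/10$ for both $b$.
- NO: $\Delta(E_0,E_1)\le1/4$.

This promise problem is a restriction of Statistical Difference, so it lies in SZK [SV03]. It is closely related to statistically secure witness encryption [GGSW13]. An *oracle for LOSSY* is any fixed function that is correct on the promise.

## 3 Sanitizing Without Learning: The Lossy Encryption Connection

The proofs for this section are in Appendices A and B.

**Theorem 3.1 (Sanitizing Without Learning Implies Lossy Encryption).** Let $\alpha,\gamma\in(0,1)$ be constants. Suppose a class has a weakly private sanitizer on $n$ rows, with parameter $\varepsilon$ and bias $\alpha$. Put
$$k=\lceil20/\gamma^2\rceil,\qquad N_0=\lceil500\,e^\varepsilon k^2n^2\rceil .$$
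If the class has an $(N,2\alpha+\gamma)$-hard distribution with $N\ge N_0$, then lossy encryption exists.

**Theorem 3.2 (Lossy Encryption Implies Sanitizing Without Learning).** Suppose lossy encryption exists. For every polynomial $M=M(\kappa)$ there is a keyed class with $|X|=2M$ such that:

1. For all constants $\alpha,\beta,\varepsilon>0$, it has an $(\alpha,\beta)$-accurate, $(\varepsilon,\mathrm{negl}(\kappa))$-differentially private sanitizer on $O(1)$ rows.
2. It has an $(M,1)$-hard distribution.
3. For $n\le M/100$, it has no $(0.1,0.1)$-accurate, $(1,1/(100n))$-differentially private synthesizer on $n$ rows, and no learner with excess error $0.1$ from $n$ examples.

Thus some keyed class meets the hypotheses of Theorem 3.1 if and only if lossy encryption exists. The threshold $N_0=\Theta(n^2)$ is the right one.

**Proposition 3.3.** Suppose one-way functions exist. For every polynomial $M$ there is an unkeyed class with $|X|=2M$ that satisfies items 2 and 3 above. For all constants $\alpha,\varepsilon>0$, it has an $(\varepsilon,\mathrm{negl}(\kappa))$-differentially private sanitizer with bias $\alpha$ on $O(\sqrt M)$ rows.

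So replacing $N_0$ by $o(n^2)$ in Theorem 3.1 would base public-key encryption on one-way functions, which no relativizing proof can do [IR89]. Here is an application to a natural class.

**Corollary 3.4.** Let $\nu,\alpha>0$ be constants with $\alpha+\nu<1/2$. Suppose that any polynomial number of noisy parity samples with noise rate $\nu$ are pseudorandom (the LPN assumption). If parities have a weakly private sanitizer with bias $\alpha$, then lossy encryption exists.

For comparison, the public-key scheme of [YZ16] from constant-noise LPN assumes hardness $2^{\omega(\sqrt\kappa)}$ in dimension $\kappa$.

## 4 Positive Results

The proofs for this section are in Appendix C. The first result uses no computational assumption.

**Theorem 4.1.** Let $\alpha,\gamma\in(0,1)$ be constants, and suppose a class has a weakly private sanitizer with bias $\alpha$ on $n$ rows. Given an oracle for LOSSY:

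1. The class has a learner with excess error $4\alpha+\gamma$ from $\mathrm{poly}(n)$ examples.
2. If the universe is small, then for all $\varepsilon',\beta\in[1/\mathrm{poly}(\kappa),1]$ the class has a $(2\alpha+\gamma,\beta)$-accurate, $(\varepsilon',2^{-\kappa})$-differentially private synthesizer on $O(n^6\log(2n|X|/\beta)/\varepsilon')$ rows.

No weaker oracle would do, in the following sense.

**Theorem 4.2.** The following are equivalent. Items 2 and 3 range over all keyed classes, all constants $\alpha,\gamma\in(0,1)$, and all weakly private sanitizers with bias $\alpha$ on $n$ rows.

1. LOSSY $\in$ P/poly.
2. Every small-universe class with such a sanitizer has a $(2\alpha+\gamma,0.1)$-accurate, $(1,2^{-\kappa})$-differentially private synthesizer on $\mathrm{poly}(n,\log|X|)$ rows.
3. Every class with such a sanitizer has a learner with excess error $4\alpha+\gamma$ from $\mathrm{poly}(n)$ examples.

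**Corollary 4.3.** Suppose LOSSY $\in$ P/poly. Fix a small-universe class and a bound $m$ with $2+\log|X|\le m\le\mathrm{poly}(\kappa)$. The following are equivalent, where each is asserted for every constant $\alpha>0$.

1. There is a weakly private sanitizer with bias $\alpha$ on $\mathrm{poly}(m)$ rows.
2. There is a weakly private $(\alpha,\alpha)$-accurate synthesizer on $\mathrm{poly}(m)$ rows.
3. There is a learner with excess error $\alpha$ from $\mathrm{poly}(m)$ examples.

Finally, over a large universe, sanitizing can be separated from learning without keys. Let $G=G_\kappa$ be an efficiently computable group of prime order $p\ge2^\kappa$, with a known generator. Take $X=(G\setminus\{1\})\times G$, and for $s\in\mathbb Z_p$ let $c_s(u,v)=1$ exactly when $v=u^s$.

**Theorem 4.4.** For all constants $\alpha,\beta,\varepsilon\in(0,1)$, the class $\{c_s\}$ has an $(\alpha,\beta)$-accurate, $(\varepsilon,\mathrm{negl}(\kappa))$-differentially private sanitizer on $\mathrm{poly}(\kappa)$ rows. If the decisional Diffie–Hellman (DDH) assumption holds in $G$, the class has no learner with excess error $0.1$.

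## 5 Conclusions and Open Problems

An efficient sanitizer can gain a square root over the number of examples needed to detect a concept. For keyed classes, gaining more is equivalent to lossy encryption. Three questions remain.

First, if LOSSY is easy and one-way functions exist, the cost of passing from $n$-row data structures to synthetic data lies between $n^2$ and $n^6$, up to logarithms. We do not know the exponent.

Second, our converses use keyed classes, and our unkeyed separation uses DDH and a large universe. Is there an unkeyed small-universe class with a superpolynomial gap?

Third, Lemma A.1 uses statistical privacy. We do not know what a computationally private sanitizer for an unlearnable class implies.

## A Sanitizers Yield Lossy Encryption

### A.1 Random Swaps Hide the Column

For an algorithm $B$ on $m$ rows, let $B[P,b]$ be the distribution of $B(x^b_{i_1},\dots,x^b_{i_m})$ for independent uniform $i_1,\dots,i_m\in[N]$.

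**Lemma A.1.** If $B$ is $(\varepsilon,\delta)$-differentially private, then for every pool $P$ of $N$ pairs,
$$\mathbb E_w\,\Delta\big(B[P^w,0],B[P^w,1]\big)\le m\sqrt{\frac{e^\varepsilon}{2N}}+m\delta+\frac{m^2}N .$$

*Proof.* Move the $m$ rows from column 0 of $P^w$ to column 1, one at a time. Consider the step that moves row $j$. By convexity of $\Delta$ we may condition on the indices of the other rows. They form a set $I$ with $|I|<m$. Condition also on $(w_i)_{i\in I}$. The other rows are now fixed, and the signs $\sigma_i=(-1)^{w_i}$ for $i\notin I$ are still independent and uniform.

Let $R_u$ be the output distribution when row $j$ equals $u$. The distance at this step is
$$\frac1{2N}\Big\|\sum_{i=1}^N\sigma_i\big(R_{x_i^0}-R_{x_i^1}\big)\Big\|_1 .$$
The terms with $i\in I$ contribute at most $m/N$.

Let $\rho=R_{x_1^0}$, and let $r_u=\min(R_u,e^\varepsilon\rho)$ pointwise. Applying privacy to the set where $R_u>e^\varepsilon\rho$ gives $\|R_u-r_u\|_1\le\delta$. So replacing each $R_u$ by $r_u$ in the remaining terms costs at most $\delta$.

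Put $d_i=r_{x_i^0}-r_{x_i^1}$. Then $|d_i(y)|\le e^\varepsilon\rho(y)$ and $\|d_i\|_1\le2$. By Jensen's inequality and then Cauchy–Schwarz,
$$\mathbb E_\sigma\Big\|\sum_{i\notin I}\sigma_id_i\Big\|_1\le\sum_y\sqrt{\sum_id_i(y)^2}\le\sum_y\sqrt{e^\varepsilon\rho(y)\sum_i|d_i(y)|}\le\sqrt{2e^\varepsilon N}.$$
Each step therefore costs at most $\sqrt{e^\varepsilon/(2N)}+\delta+m/N$ in expectation. Sum over the $m$ steps. □

### A.2 The Scheme

Take $A,\alpha,\gamma,k,N_0$ as in Theorem 3.1. Let $E_b(\pi,P)$ draw $k$ independent databases, each of $n$ independent uniform rows from column $b$ of $P$, and output their $k$ sanitizations.

**Claim A.2.** Let $\pi\in\Pi$, and let $P$ have $N\ge N_0$ pairs.

1. $\mathbb E_w\,\Delta\big(E_0(\pi,P^w),E_1(\pi,P^w)\big)\le1/20$.
2. If $c\in\mathcal C_\pi$ and $|\mathrm{gap}_c(P)|\ge2\alpha+\gamma$, then an efficient deterministic decoder that knows $(\pi,c,P)$ recovers either value of $b$ from $E_b(\pi,P)$ with error at most $1/20$.

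*Proof.* The $k$ runs use disjoint parts of their input, so together they form an $(\varepsilon,\delta)$-differentially private algorithm on $m=kn$ rows. Lemma A.1 bounds the expectation by $\sqrt{1/1000}+kn\delta+1/500$. This is below $1/20$ because $n\delta=o(1)$.

For item 2, let $\mu_b$ be the mean of $c$ on column $b$. The decoder averages the $k$ answers for $c$ and outputs the $b$ whose $\mu_b$ is closer. A random database from column $b$ has expected count $\mu_b$. So the average has expectation within $\alpha$ of $\mu_b$, and its variance is at most $1/(4k)$. An error requires a deviation of at least $\gamma/2$. By Chebyshev's inequality this has probability at most $1/(k\gamma^2)\le1/20$. □

We next recall the polarization of [SV03] and check that it preserves efficient decoding. Set $R=\lceil4\kappa/0.64^t\rceil$, where $t=O(\log\kappa)$ is chosen so that $R\,4^{-t}\le1/2$. To encode $b$, split it into $\kappa$ random bits with XOR $b$. Make $R$ copies of each bit. Split each copy independently into $t$ random bits in the same way. Transmit each of the $\kappa Rt$ resulting bits independently.

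**Claim A.3.** If each transmitted bit can be decoded with error at most $1/10$, whatever its value, then $b$ can be decoded with error at most $2^{-\kappa}$. If the transmissions of 0 and 1 are at distance at most $1/4$, then the encodings of 0 and 1 are at distance at most $2^{-\kappa}$.

*Proof.* Decode by XOR, then majority, then XOR. Each copy is correct with probability at least $(1+0.8^t)/2$. By Hoeffding's inequality each majority fails with probability at most $\exp(-R\,0.64^t/2)\le e^{-2\kappa}$. The total error is at most $\kappa e^{-2\kappa}\le2^{-\kappa}$.

For the second statement, let $Q_0,Q_1$ be the two transmissions. After a $t$-fold split, the difference of the two distributions is $2^{1-t}(Q_0-Q_1)^{\otimes t}$, so their distance is $\Delta(Q_0,Q_1)^t$. Taking $R$ copies multiplies distance by at most $R$. The final distance is at most $(R\,4^{-t})^\kappa\le2^{-\kappa}$. □

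*Proof of Theorem 3.1.* Draw $(\pi,c,P)$ from the hard distribution. A normal public key is $(\pi,P)$, with secret key $(\pi,c,P)$. A lossy public key is $(\pi,P^w)$. The two are indistinguishable by Definition 2.3. Encrypt $b$ with $E_b$.

By Claim A.2, normal keys have decryption error at most $1/20+\mathrm{negl}(\kappa)$. For lossy keys, the joint distributions of key and ciphertext for the two bits are at distance at most $1/20+\mathrm{negl}(\kappa)$. Apply Claim A.3, using an independent key for each transmitted bit. A hybrid argument shows that the tuples of normal and lossy keys are indistinguishable. □

*Proof of Corollary 3.4.* Let $x_i^b=(a,\langle a,s\rangle\oplus e\oplus b)$, with a fresh LPN sample for each row. The parity $(s,1)$ has value $e\oplus b$ on this row. Choose a constant $\gamma>0$ with $2\alpha+2\gamma\le1-2\nu$, and take $N=\max(N_0,\kappa)$. By Hoeffding's inequality the gap is at least $2\alpha+\gamma$, except with negligible probability. Both $P$ and $P^w$ are pseudorandom, so Theorem 3.1 applies. □

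## B Lossy Encryption Yields Sanitizers

### B.1 Pseudorandom Graphs

**The data universe.** Take $X=[M]\times\{0,1\}$. For $z\in\{0,1\}^M$, the *graph* of $z$ is the concept that accepts $(i,b)$ exactly when $b=z_i$. This is a binary version of the pseudorandom function class of [DNRRV09], and the next claim adapts their argument.

Consider a *real* distribution of pairs $(\pi,z)$ in which, except with negligible probability, $\pi\in\Pi$ and the graph of $z$ is a concept of $\mathcal C_\pi$. Call a distribution of pairs *ideal* if $z$ is uniform and independent of $\pi$.

**Claim B.1.** A synthesizer or learner as in item 3 of Theorem 3.2 gives an efficient test that distinguishes every real distribution from every ideal one with advantage at least $1/10$.

*Proof.* Run the synthesizer on the rows $(i_j,z_{i_j})$, for independent uniform $i_1,\dots,i_n$. Let $(I,b)$ be a random row of its output. Accept if $b=z_I$ and $I\notin\{i_1,\dots,i_n\}$. In the ideal case this has probability at most $1/2$.

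In the real case, ignoring the negligible event, accuracy gives $\Pr[b=z_I]\ge0.81$. If row $j$ is replaced by an independent one, then $I=i_j$ with probability $1/M$. So privacy gives $\Pr[I=i_j]\le e/M+1/(100n)$. Summing over $j$, we find that $I\in\{i_1,\dots,i_n\}$ with probability less than $0.04$. The test accepts with probability at least $0.77$.

For a learner, supply $n$ uniform rows labeled by the graph of $z$, and accept if the hypothesis is correct on a fresh uniform row. This has probability at least $0.75\cdot0.9=0.675$ in the real case, and at most $1/2+n/M\le0.51$ in the ideal case. □

Suppose a real distribution can be sampled together with a name for its concept, and is indistinguishable from an ideal one. Then item 3 of Theorem 3.2 holds by Claim B.1. Item 2 holds as well. The pool with pairs $((i,1-z_i),(i,z_i))$ has gap 1, and in the ideal case its distribution, given $\pi$, is invariant under swaps.

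*Proof of Proposition 3.3.* Take the graphs of the $M$-bit outputs of a pseudorandom generator [HILL99], named by their seeds. Items 2 and 3 follow as just explained.

For the sanitizer, use the noisy histogram of [DNRRV09], which adds Laplace noise of scale $2/\varepsilon$ to each cell. To evaluate a concept, sum its $M$ cells, divide by $n$, and clip to $[0,1]$. The expected absolute error is at most $\sqrt{8M}/(\varepsilon n)$, which is below $\alpha$ for some $n=O(\sqrt M)$. □

### B.2 A Sanitizer on Constantly Many Rows

Fix efficient algorithms Enc and Dec, a secret key length $\ell=\mathrm{poly}(\kappa)$, and a negligible function $\mu$. We may take Dec to be deterministic by appending its coins to the ciphertext. Call $pk$ *good* if some $sk$ decrypts both bits with error at most $1/10$. Call it *lossy* if the encryptions of the two bits are at distance at most $\mu$. No key is both.

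**The concept class.** A key $\pi\in\Pi$ is an array $(pk_{i,b})_{(i,b)\in X}$ for which there is a string $z$ such that every $pk_{i,z_i}$ is good and every $pk_{i,1-z_i}$ is lossy. A name in $\mathcal C_\pi$ consists of $z$ and, for each $i$, a secret key witnessing that $pk_{i,z_i}$ is good. Every name denotes the graph of $z$. The curator sees only $\pi$.

**The sanitizer.** We use the standard way of computing an inner product by oblivious transfer. Assume $\alpha,\beta<1$. Put $\nu=\alpha/2$, $k=\lceil2\ln(4/\beta)/\alpha^2\rceil$ and $n=\lceil k/(\nu\varepsilon)\rceil$. Repeat the following $k$ times.

1. Pick a random row $u$ of the database, and a bit $e$ that equals 1 with probability $\nu$.
2. Pick uniform bits $\rho_1,\dots,\rho_M$ subject to having XOR $e$.
3. For every $(i,b)$, publish $4(\ell+\kappa)$ independent encryptions of $m_{i,b}=\rho_i\oplus\mathbf 1[(i,b)=u]$ under $pk_{i,b}$.

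The evaluator recovers each $m_{i,z_i}$ by majority vote. It computes $a=\bigoplus_im_{i,z_i}$ in each round and outputs the average.

**Claim B.2.** This sanitizer is $(\alpha,\beta)$-accurate and $(\varepsilon,\mathrm{negl}(\kappa))$-differentially private.

*Proof.* For a fixed valid secret key, a majority vote fails with probability at most $e^{-1.28(\ell+\kappa)}$. A union bound over secret keys, indices and rounds shows that all names decode correctly, except with negligible probability.

We have $a=c(u)\oplus e$, so $\Pr[a=1]=\nu+(1-2\nu)c(x)$. This is within $\alpha/2$ of $c(x)$. By Hoeffding's inequality the average is within a further $\alpha/2$, except with probability $\beta/2$.

For privacy, replace every message under a lossy key by 0. This changes the output distribution negligibly. The remaining messages $(m_{i,z_i})_i$ of a round are uniform subject to having XOR $a$. So the modified output is a post-processing of the $k$ bits $a$.

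Each value of $a$ has probability at least $\nu$, and changing one row changes that probability by at most $1/n$. The $k$ bits are therefore $(k/(\nu n),0)$-differentially private. Undoing the replacement adds a negligible $\delta$. □

*Proof of Theorem 3.2.* By Markov's inequality there is a negligible $\mu$ for which the following holds, except with negligible probability. The normal generator gives a good key with a witnessing secret key, and the second generator gives a lossy key.

Choose $z$ uniformly. Generate $pk_{i,z_i}$ normally and $pk_{i,1-z_i}$ with the second generator. This samples a real distribution together with a name. A hybrid over the $M$ normal keys shows that it is indistinguishable from the ideal distribution in which all keys come from the second generator. Items 2 and 3 follow from Section B.1, and item 1 is Claim B.2. □

## C Positive Results Details

### C.1 Refuters

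An $(N,g)$-*refuter* is an efficient test $T$ with two properties, for every key and every pool $P$ of $N$ pairs.

- *Completeness:* $T$ accepts $P^w$ with probability at least $4/5$, over $w$ and its coins.
- *Soundness:* if $|\mathrm{gap}_c(P)|\ge g$ for some concept $c$, then $T$ accepts $P$ with probability at most $1/4$.

In Sections C.1 and C.2, $\gamma\in(0,1)$ is constant and $N\ge40/\gamma^2$. Note that $N_0$ meets this bound.

**Lemma C.1.** A weakly private sanitizer with bias $\alpha$, together with an oracle for LOSSY, gives an $(N_0,2\alpha+\gamma)$-refuter.

*Proof.* Let $S=\mathrm{poly}(\kappa)$ bound the size of the decoder in Claim A.2. Accept $P$ if the oracle answers NO on $(E_0(\pi,P),E_1(\pi,P),1^S)$. By Claim A.2 and Markov's inequality, $P^w$ gives a NO instance with probability at least $4/5$. A pool with a large gap gives a YES instance. □

We use the following form of the "Learning by Refutation" lemma of [KL18]. Write concepts as $\tilde c=2c-1$ and labels as $\sigma\in\{\pm1\}$. Suppose a test on $N$ independent labeled examples behaves as follows, each with probability at least $2/3$.

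- It says "noise" when the labels are uniform and independent of the examples.
- It says "structure" when $\mathbb E[\sigma\tilde c(u)]\ge\theta$ for some concept $c$.

Then a black-box reduction gives a learner with excess error $\theta+\gamma$, using $\mathrm{poly}(N,1/\gamma)$ examples and calls to the test.

**Lemma C.2.** An $(N,g)$-refuter gives a learner with excess error $2g+3\gamma$ from $\mathrm{poly}(N)$ examples.

*Proof.* Given examples $(u_i,\sigma_i)$, let pair $i$ be $(u_1,u_i)$ if $\sigma_i=1$, and $(u_i,u_1)$ otherwise. Let $\bar\sigma$ be the mean label. Say "noise" if $T$ accepts and $|\bar\sigma|\le\gamma$, and "structure" otherwise.

With uniform labels the pool is randomly swapped. So we say "noise" with probability at least $4/5-1/40$.

If $\mathbb E[\sigma\tilde c(u)]\ge2g+2\gamma$, the empirical correlation is at least $2g+\gamma$ with probability at least $39/40$. In that case either $|\bar\sigma|>\gamma$, or
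$$\mathrm{gap}_c(P)=\frac1{2N}\sum_i\sigma_i\tilde c(u_i)-\frac{\bar\sigma\,\tilde c(u_1)}2\ge g .$$
So we say "structure" with probability at least $\frac{39}{40}\cdot\frac34>\frac23$. □

**Lemma C.3.** A learner with excess error $\alpha$ from $m$ examples gives an $(N,2\alpha+\gamma)$-refuter whenever $N\ge2m/\gamma$.

*Proof.* Run the learner on examples $(x_i^b,b)$ with $i,b$ uniform. Run it again on examples $(x_i^b,1-b)$. Accept if both hypotheses have gap less than $\gamma$ in absolute value.

In the first run, any $h$ has error $(1-\mathrm{gap}_h(P))/2$. So if $\mathrm{gap}_c(P)\ge2\alpha+\gamma$, then with probability at least $3/4$ the hypothesis has gap at least $\gamma$. The second run handles negative gaps.

On $P^w$, a hypothesis depends on at most $m$ bits of $w$. These pairs contribute at most $\gamma/2$ to its gap. The others contribute a sum with mean zero and variance at most $1/N$. That sum reaches $\gamma/2$ in absolute value with probability at most $1/10$. A union bound over the two runs gives completeness. □

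### C.2 From Refuters to Synthetic Data

We use the exponential mechanism [MT07]. Given a score on $X$ with sensitivity $\tau$, it is $\varepsilon_0$-differentially private. With probability at least $1-\beta_0$ it returns an element whose score is within $(2\tau/\varepsilon_0)\ln(|X|/\beta_0)$ of the maximum.

**Lemma C.4.** For a small universe, an $(N,g)$-refuter gives a $(g+\gamma,\beta)$-accurate, $(\varepsilon',2^{-\kappa})$-differentially private synthesizer on $n'=\lceil64N^3\ln(3N|X|/\beta)/\varepsilon'\rceil$ rows.

*Proof.* Let $x$ be the database, and let $u_i,v_i$ be independent uniform rows of $x$. For $0\le j\le N$, let $F_j(y_1,\dots,y_j)$ be the probability that $T$ accepts the pool
$$(y_1,v_1),\dots,(y_j,v_j),\,(u_{j+1},v_{j+1}),\dots,(u_N,v_N).$$

**The algorithm.** For $j=1,\dots,N$:

1. Draw $L$ fresh *trials*. Each consists of $2N$ uniform positions in $[n']$, which specify the $u_i$ and $v_i$, and coins for $T$.
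2. If some position occurs in more than a $4N/n'$ fraction of the trials, stop and output a fixed database.
3. Score each $y\in X$ by the fraction of trials in which $T$ accepts the pool above with $y_j=y$.
4. Choose $y_j$ by the exponential mechanism with $\varepsilon_0=\varepsilon'/N$ and $\tau=4N/n'$.

Output $(y_1,\dots,y_N)$.

**Differential privacy.** The trials and the decision to stop are independent of the data, so fix them. Given the earlier choices, each score has sensitivity at most $4N/n'$. Composition over the $N$ rounds gives $\varepsilon'$-differential privacy. The term $2^{-\kappa}$ covers finite-precision sampling.

**Utility.** A position occurs in a given trial with probability at most $2N/n'$. Take $L=\mathrm{poly}(n',N,\log(|X|/\beta))$ large enough. By Hoeffding's inequality, two things then hold except with probability $2\beta/3$. The algorithm never stops early, and every score is within $1/(16N)$ of the corresponding value of $F_j$.

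Except with a further probability $\beta/3$, each choice has score within
$$\frac{8N^2}{\varepsilon'n'}\ln\frac{3N|X|}\beta\le\frac1{8N}$$
of the maximum. Assume that all these events hold.

The value $F_{j-1}(y_1,\dots,y_{j-1})$ is an average of $F_j(y_1,\dots,y_{j-1},y)$ over rows $y$ of $x$. It is therefore at most the maximum over $y\in X$, and so
$$F_j(y_1,\dots,y_j)\ge F_{j-1}(y_1,\dots,y_{j-1})-\frac1{4N}.$$
For $j=0$ the distribution of the pool is invariant under swaps, so completeness gives $F_0\ge4/5$. Hence $F_N(y_1,\dots,y_N)\ge4/5-1/4>1/2$.

Suppose the output had error more than $g+\gamma$ on some concept $c$. By Chebyshev's inequality, the mean of $c$ on $v_1,\dots,v_N$ is within $\gamma$ of $c(x)$ with probability at least $3/4$. In that event the final pool has gap at least $g$ in absolute value. Soundness would then give $F_N\le1/4+1/4$, a contradiction. □

### C.3 The Equivalences

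*Proof of Theorem 4.1.* Apply Lemma C.1, and then Lemmas C.2 and C.4, all with $\gamma/5$ in place of $\gamma$. Recall that $N_0=O(n^2)$. □

*Proof of Corollary 4.3.* Item 1 implies item 3 by Theorem 4.1. Item 3 implies item 2 by Lemmas C.3 and C.4. Item 2 implies item 1 because a synthesizer is a sanitizer. □

*Proof of Theorem 4.2.* Item 1 implies items 2 and 3 by Theorem 4.1. Now assume item 2 or item 3.

Use the class of Section B.2 with $M=\kappa$ and the following encryption algorithm. A public key is a LOSSY instance of length $\kappa$. Encryption applies Claim A.3 to its circuits $E_0,E_1$. A secret key is a circuit $W$, used in the decoder of that claim. With $\mu=2^{-\kappa}$, YES instances are good keys and NO instances are lossy keys.

By Claim B.2 this class has a weakly private sanitizer with bias $1/100$ on $O(1)$ rows. Take $\gamma=1/100$. Our assumption then provides a synthesizer or learner as in Claim B.1, on $\mathrm{polylog}(\kappa)\le M/100$ rows or examples.

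Let $\mathcal Y$ and $\mathcal N$ be *any* distributions on YES and NO instances of length $\kappa$. (If either set is empty, this length is trivial.) Choose $z$ uniformly, and draw $pk_{i,z_i}\sim\mathcal Y$ and $pk_{i,1-z_i}\sim\mathcal N$ independently. This is a real distribution. Drawing all keys from $\mathcal N$ gives an ideal one.

Claim B.1 distinguishes the two with advantage $1/10$. Take a hybrid over $i$, and fix all other keys, $z$ and the coins by averaging. We obtain a deterministic circuit $D$ with
$$\mathbb E\,D(\mathcal Y)-\mathbb E\,D(\mathcal N)\ge\frac1{10\kappa}.$$
Its size is bounded by a polynomial that does not depend on $\mathcal Y$ or $\mathcal N$.

By the minimax theorem there is a single distribution on such circuits with $\mathbb E[D(a)-D(a')]\ge1/(10\kappa)$ for every YES instance $a$ and NO instance $a'$. By Hoeffding's inequality and a union bound over the $2^\kappa$ inputs, some list of $O(\kappa^3)$ of these circuits approximates every $\mathbb E\,D(a)$ to within $1/(30\kappa)$. Comparing their average with a fixed threshold decides LOSSY at length $\kappa$. □

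### C.4 An Unkeyed Class

*Proof of Theorem 4.4.* Each row $(u,v)$ satisfies exactly one concept $c_s$. Call $s$ its *type*, and let $n_s$ be the number of rows of type $s$. Put
$$t=\lceil\log_2\kappa\rceil,\qquad\eta=\alpha^t/2,\qquad k=\lceil2\ln(2p/\beta)/\eta^2\rceil,\qquad n=\lceil(2tk/\varepsilon)^2\rceil .$$
Both $k$ and $n$ are polynomial in $\kappa$.

**The sanitizer.** Publish $k$ independent samples. With probability $1/2$ a sample is uniform in $G^2$. Otherwise choose $t$ distinct positions, holding rows $(u_j,v_j)$, and uniform exponents $r_j\in\mathbb Z_p$. Output $(\prod_ju_j^{r_j},\prod_jv_j^{r_j})$.

If the chosen rows all have type $s$, the sample is uniform on $L_s=\{(u,u^s):u\in G\}$. If two types occur, the rows generate $G^2$ and the sample is uniform. So a sample is a post-processing of a label in $\mathbb Z_p\cup\{\bot\}$. The label $s$ has probability $f(n_s)/2$, where $f(m)=\binom mt/\binom nt$.

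**Differential privacy.** Put $\varepsilon_0=\varepsilon/k$. Changing one row increases the count of at most one type, say from $m$ to $m+1$. If $m+1\ge t+t/\varepsilon_0$, then
$$\frac{f(m+1)}{f(m)}=\frac{m+1}{m+1-t}\le1+\varepsilon_0 .$$
Otherwise $f(m+1)\le(2t/(\varepsilon_0n))^t\le n^{-t/2}$.

The label $\bot$ has probability at least $1/2$, which changes by at most $t/(2n)\le\varepsilon_0/2$. So each label is $(\varepsilon_0,n^{-t/2})$-differentially private. The whole output is $(\varepsilon,kn^{-t/2})$-differentially private, and $kn^{-t/2}$ is negligible because $n\ge\kappa$.

**Utility.** Let $\varphi_s$ be the fraction of samples in $L_s$. The evaluator returns $\min\{1,(2\varphi_s)^{1/t}\}$. A sample whose label is not $s$ lies in $L_s$ with probability $1/p$. Comparing sampling with and without replacement gives $|f(n_s)-c_s(x)^t|\le t^2/n$.

By Hoeffding's inequality, with probability at least $1-\beta$ all $p$ values $\varphi_s$ are within $\eta/2$ of their means. In that event
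$$|2\varphi_s-c_s(x)^t|\le\eta+2/p+t^2/n<\alpha^t .$$
Since $|a^{1/t}-b^{1/t}|\le|a-b|^{1/t}$ for $a,b\ge0$, every answer is within $\alpha$.

**Hardness of learning.** Choose $s$ uniformly. Let each example be, with equal probability, a uniform row of type $s$ labeled 1 or a uniform row labeled 0. Then $c_s$ has negligible error. A learner with excess error $0.1$ would predict a fresh label with probability at least $0.675-\mathrm{negl}(\kappa)$.

Under DDH, polynomially many uniform rows of type $s$ are indistinguishable from uniform rows [NR04]. After that replacement the fresh label is independent of everything the learner and its hypothesis see. It is then predicted with probability $1/2$, a contradiction. □
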